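# Nearly Optimal Recovery under Prompt Mismatch in Conditional Generative Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A prompt-conditioned generator can serve as a prior for reconstructing a signal from a few Fourier coefficients. In the guarantee of DeLise and Dexter, one compatibility factor $\Lambda_r$ multiplies the number of measurements, and a second factor $\Lambda_*$ inflates the approximation error by $\sqrt{\Lambda_*}$. We remove this inflation. For ReLU and Lipschitz generators of complexity $H$, squared error within a factor $1+\varepsilon$ of the best approximation follows from $O(\min\{\Lambda_r,\Lambda_*\}H/\varepsilon)$ Christoffel samples. With a second round of sampling, $O(H/\varepsilon+H\sqrt{\Lambda_r\Lambda_*/\varepsilon})$ measurements also suffice. For Lipschitz generators, the first bound is optimal among nonadaptive procedures. The smaller of the two bounds is optimal among all adaptive procedures, up to a factor $\log(2\Lambda_r)$.

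## 1 Introduction

Compressed sensing asks for a signal $\mathbf f^*\in\mathbb R^n$ given $m\ll n$ linear observations
$$\mathbf y=\mathbf A\mathbf f^*+\mathbf e .$$
Following Bora et al. [2], one can make this problem well posed by assuming that $\mathbf f^*$ is near the range of a generator. When the observations are Fourier coefficients, performance depends on how the generator spreads energy over frequencies [3]. This has led to sampling distributions based on local coherences and Christoffel functions [4–7]. Recent extensions cover partially deterministic designs, infinite dimensions and posterior sampling [8–10].

DeLise and Dexter [1] treat conditional generators, for which the signal prompt $c_*$, recovery prompt $c_r$ and sampling prompt $c_s$ may differ. Their Theorems 3.5, 3.6 and 3.8 involve two factors, $\Lambda_r=\Lambda(c_r,c_r,c_s)$ and $\Lambda_*=\Lambda(c_*,c_r,c_s)$. Suppose $m$ exceeds $\tau^{-2}\Lambda_r$ times a complexity term. Then, apart from noise, optimization error and slack, weighted least squares satisfies
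$$\|\widehat{\mathbf f}-\mathbf f^*\|_2\le\Big(1+2\sqrt{\Lambda_*/(1-\tau)}\Big)\operatorname{dist}(\mathbf f^*,\mathbb F_{c_r}),\tag{1}$$
where $\mathbb F_{c_r}$ is the range under $c_r$. The factor in (1) can have order $\sqrt n$. For a fixed target, the bounds in [3, 6, 7] give a constant factor, in expectation or through Markov's inequality, but not a factor tending to one.

Factors $1+\varepsilon$ are known in neighboring settings. Chen and Price [11] determine their cost for linear spaces, and Gajjar et al. [12] study constrained linear regression. The closest result for general nonconvex classes is Mendelson's [13]. It concerns a fixed target and independent samples, and its constants depend on a uniform integrability condition on the class. These results leave open what the two compatibility factors really cost, and whether adaptive sampling lowers that cost.

### 1.1 Contributions

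- We replace the factor in (1) by $\sqrt{1+\varepsilon}$, uniformly over the signal class. The sample size depends on a mixed factor that never exceeds the *smaller* of $\Lambda_r$ and $\Lambda_*$ (Theorem 3.2).
- We give a two-round design in which the compatibility factors multiply $\varepsilon^{-1/2}$ in place of $\varepsilon^{-1}$ (Theorem 3.4).
- We prove nearly matching lower bounds for arbitrary sampling rules and decoders (Theorem 3.7).

Several tools are borrowed. Uniform control of medians of means through VC dimension is due to Depersin [14]. The final averaging step is a variant of star, midpoint and $Q$-aggregation [13, 15, 16]. Fitting a mixture proposal to pilot samples appears in [17], and our update resembles the portfolio rule of [18]. For classification, Hanneke [19] showed an analogous removal of the disagreement coefficient from the leading term. Embedding codes in Lipschitz generators to obtain lower bounds follows [20, 21].

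## 2 Problem setup

### 2.1 Measurements and model classes

Write $\mathbf f[i]$ for the $i$th coefficient of the unitary discrete Fourier transform of $\mathbf f\in\mathbb R^n$, and $\|\cdot\|$ for the Euclidean norm. A conditional generator $G$ has ranges
$$\mathbb F_c=\{G(\mathbf z,c):\mathbf z\in\mathbb R^k,\ \|\mathbf z\|\le R\}.$$
We choose frequencies $I_1,\dots,I_m$ and observe $y_j=\mathbf f^*[I_j]+u_j$.

Fix a distribution $\mu$ on the frequencies with $\underline\mu=\min_i\mu(i)>0$. As in [1], noise is measured by
$$\nu^2=\frac1m\sum_{j=1}^m\frac{|u_j|^2}{\mu(I_j)}\le\frac{\|\mathbf u\|^2}{m\underline\mu}.$$

**Definition 2.1 (Complexity).** A subset of $\mathbb R^n$ has *complexity at most* $E\ge1$ if it is covered by at most $e^E$ linear subspaces, each of dimension at most $E$.

Throughout, $\mathbb F$ is a compact recovery class with at least two points, and $\mathbb T$ is a nonempty class of targets. Both have complexity at most $E$. Any single signal is an admissible $\mathbb T$. For a failure probability $\delta\in(0,1)$ and a target $\mathbf f^*$, put
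$$H=E+\log(1/\delta),\qquad D=\operatorname{dist}(\mathbf f^*,\mathbb F).$$
The symbols $C$ and $\lesssim$ refer to absolute constants.

### 2.2 Christoffel sampling and mixed compatibility

For $\mathbb S\subseteq\mathbb R^n$, define
$$K(\mathbb S)(i)=\sup_{\mathbf h\in\mathbb S\setminus\{0\}}\frac{|\mathbf h[i]|^2}{\|\mathbf h\|^2},\qquad \Lambda(\mathbb S)=\max_i\frac{K(\mathbb S)(i)}{\mu(i)}.$$
Set $\Lambda_r=\Lambda(\mathbb F-\mathbb F)$ and $\Lambda_*=\Lambda(\mathbb T-\mathbb F)$. Both are at least $1$.

The Christoffel distribution $\mu_{c_s}$ mixes the normalization of $K(\mathbb F_{c_s}-\mathbb F_{c_s})$ with the uniform distribution. Taking $\mu=\mu_{c_s}$, $\mathbb F=\mathbb F_{c_r}$ and $\mathbb T=\mathbb F_{c_*}$ gives the two factors of [1].

**Definition 2.2 (Mixed compatibility factor).** For a positive distribution $\rho$, let
$$\sigma_\rho(\mathbf r,\mathbf h)^2=\sum_i\frac{|\mathbf r[i]|^2|\mathbf h[i]|^2}{\rho(i)}.$$
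Let $\Gamma$ be the least number in $[1,\infty)$ such that $\sigma_\mu(\mathbf r,\mathbf h)^2\le\Gamma\|\mathbf r\|^2\|\mathbf h\|^2$ for all $\mathbf r\in\mathbb T-\mathbb F$ and $\mathbf h\in\mathbb F-\mathbb F$.

This is a uniform version of the parameter $L_T^2$ in [13]. Parseval's identity gives
$$\Gamma\le\min\{\Lambda_r,\Lambda_*\}.\tag{2}$$

**Remark 2.3 (Rényi factors).** The conclusion of [1] asks about Rényi versions of $\Lambda$. Let $\Lambda^{(\alpha)}(\mathbb S)$ be the supremum, over nonzero $\mathbf h\in\mathbb S$, of the exponential of the order-$\alpha$ divergence of $|\mathbf h[\cdot]|^2/\|\mathbf h\|^2$ from $\mu$. For conjugate exponents $\alpha,\alpha'$, Hölder's inequality gives
$$\Gamma\le\Lambda^{(\alpha)}(\mathbb F-\mathbb F)^{1/\alpha'}\,\Lambda^{(\alpha')}(\mathbb T-\mathbb F)^{1/\alpha}.$$
Theorem 3.2 therefore also holds with these factors.

## 3 Main theoretical results

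Proofs are collected in Appendix A.

### 3.1 Recovery from one round of sampling

The decoder tests residuals against finitely many secant directions.

**Lemma 3.1 (Test directions).** There is a set $\mathcal N$ of at most $e^{6E}$ normalized nonzero elements of $\mathbb F-\mathbb F$ such that
$$|\langle\mathbf w,\mathbf g\rangle|\le2\|\mathbf g\|\max_{\mathbf h\in\mathcal N}|\langle\mathbf w,\mathbf h\rangle|\qquad(\mathbf w\in\mathbb R^n,\ \mathbf g\in\mathbb F-\mathbb F).$$

Let $B$ be the least odd integer above $C_0H$, for a large absolute constant $C_0$. Given $s\ge B$ observations whose frequencies are drawn from $\rho$, form $B$ disjoint blocks $S$ of size $\lfloor s/B\rfloor$ and set
$$\operatorname{Med}(\mathbf f,\mathbf h)=\operatorname*{median}_S\ \frac1{|S|}\sum_{j\in S}\frac{\operatorname{Re}\big((y_j-\mathbf f[I_j])\overline{\mathbf h[I_j]}\big)}{\rho(I_j)}.$$
This estimates $\langle\mathbf f^*-\mathbf f,\mathbf h\rangle$.

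**Algorithm 1 (Decoder).**

1. Choose $\mathbf f_0\in\mathbb F$ minimizing $\max_{\mathbf h\in\mathcal N}|\operatorname{Med}(\mathbf f_0,\mathbf h)|$.
2. Choose $\mathbf x\in\mathbb R^n$ minimizing $\max_{\mathbf h\in\mathcal N}|\langle\mathbf x-\mathbf f_0,\mathbf h\rangle-\operatorname{Med}(\mathbf f_0,\mathbf h)|$.
3. Choose $\mathbf f_1,\mathbf f_2\in\mathbb F$ minimizing $\|\tfrac12(\mathbf f_1+\mathbf f_2)-\mathbf x\|^2+\tfrac18\|\mathbf f_1-\mathbf f_2\|^2$. Return $\widehat{\mathbf f}=\tfrac12(\mathbf f_1+\mathbf f_2)$.

If the output must lie in $\mathbb F$, return a point $\overline{\mathbf f}\in\mathbb F$ nearest to $\mathbf x$.

**Theorem 3.2 (One round).** Let $0<\varepsilon\le1$. Draw
$$m\ge C\,\Gamma H/\varepsilon$$
frequencies independently from $\mu$, and use all of them in Steps 1 and 2. With probability at least $1-\delta$, simultaneously for all $\mathbf f^*\in\mathbb T$ and $\mathbf u\in\mathbb C^m$,
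$$\|\widehat{\mathbf f}-\mathbf f^*\|^2\le(1+\varepsilon)D^2+C\nu^2,\qquad \|\overline{\mathbf f}-\mathbf f^*\|\le(1+\sqrt\varepsilon)D+C\nu.\tag{3}$$

**Remark 3.3 (Least squares does not suffice).** Let $n\ge3$ be odd and $\mu$ uniform. Let $\mathbb F=\{t\mathbf e_1:|t|\le\sqrt n\}$, where $\mathbf e_1$ is the unit impulse, and let $\mathbb T$ consist of the unit-norm discrete cosines. Then $\Gamma=1$, $D\le1$, and we may take $E=\log n$. For the cosine of frequency $I_1$, least squares returns $t\ge\sqrt{n/2}/m$. A uniform constant-factor guarantee thus requires $m\gtrsim\sqrt n$ for least squares, whereas Theorem 3.2 needs $O(\log n)$ samples.

### 3.2 Recovery from two rounds of sampling

The second round favors frequencies where secants overlap the residual $\mathbf f^*-\mathbf f_0$.

**Algorithm 2 (Two-round design).** Put $s=\lfloor m/4\rfloor$. In the first round, draw three groups of $s$ independent frequencies from $\mu$.

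1. Compute $\mathbf f_0$ from the first group by Step 1 of Algorithm 1. For the other two groups, put $\widetilde a_j=|y_j-\mathbf f_0[I_j]|/\sqrt{\mu(I_j)}$.
2. Let $\theta$ be the $B$th largest $\widetilde a_j$ in the second group.
3. Index the third group by $j=1,\dots,s$. Starting with the uniform distribution $\pi_1$ on $\mathcal N$, define
$$\rho_j(i)=\frac12\mu(i)+\frac12\sum_{\mathbf h\in\mathcal N}\pi_j(\mathbf h)|\mathbf h[i]|^2,\qquad \chi_j(\mathbf h)=\frac{|\mathbf h[I_j]|^2}{\rho_j(I_j)},$$
$$\ell_j(\mathbf h)=\frac{\min\{\widetilde a_j,\theta\}^2\chi_j(\mathbf h)}{2\Lambda_r\theta^2},\qquad \pi_{j+1}(\mathbf h)\propto\pi_j(\mathbf h)\big(1+\ell_j(\mathbf h)\big).$$
If $\theta=0$, take $\ell_j=0$.
4. In the second round, draw the remaining $m-3s$ frequencies independently from $\rho=s^{-1}\sum_j\rho_j$. Use them in Steps 2 and 3 of Algorithm 1.

The algorithm does not use $\Lambda_*$, $D$ or $\nu$. We call the noise *non-anticipating* if each $I_j$ has its prescribed law conditionally on all earlier frequencies and noise values. This covers any fixed $\mathbf u$, independent noise, and an adversary who cannot see future draws.

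**Theorem 3.4 (Two rounds).** Fix $\mathbf f^*\in\mathbb T$ and $0<\varepsilon\le1$, and suppose the noise is non-anticipating. If
$$m\ge CH\left[\frac1\varepsilon+\min\left\{\frac\Gamma\varepsilon,\ \sqrt{\frac{\Lambda_r\Lambda_*}{\varepsilon}}\right\}\right],\tag{4}$$
then Algorithm 2 satisfies (3) with probability at least $1-\delta$.

In particular, $O(H/\varepsilon)$ measurements suffice once $\varepsilon\le(\Lambda_r\Lambda_*)^{-1}$.

### 3.3 ReLU and Lipschitz generators

**Corollary 3.5.** Compute $\Gamma,\Lambda_r,\Lambda_*$ and $D$ from $\mathbb F_{c_r}$, $\mathbb F_{c_*}$ and $\mu_{c_s}$.

**(a)** Suppose $G(\cdot,c_r)$ and $G(\cdot,c_*)$ are bias-free ReLU networks of depth $d\ge2$, with hidden widths $k_1,\dots,k_{d-1}\ge k$ of geometric mean $\overline k$. Then Theorems 3.2 and 3.4 hold with $E=k(d-1)\log(2e\overline k/k)$.

**(b)** Suppose $G(\cdot,c_r)$ is $L$-Lipschitz, and let $\xi>0$. For each fixed $\mathbf f^*\in\mathbb F_{c_*}$, both theorems hold with $E=1+k\log(1+2LR/\xi)$ and with $D+\xi$ in place of $D$.

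**(c)** Suppose in (b) that $G(\cdot,c_*)$ is also $L$-Lipschitz, and take $E=1+k\log(1+2LR/(\xi\sqrt{\underline\mu}))$. Under the sampling condition of Theorem 3.2, with probability at least $1-\delta$,
$$\|\widehat{\mathbf f}-\mathbf f^*\|\le\sqrt{1+\varepsilon}\,D+C(\nu+\xi)\qquad\text{for all }\mathbf f^*\in\mathbb F_{c_*}\text{ and all }\mathbf u.$$

In (b) and (c), the algorithms run on a finite $\xi$-net of $\mathbb F_{c_r}$.

**Remark 3.6 (Comparison with [1]).** Take $\varepsilon=\tau^2$, and in the Lipschitz case assume $\xi\le LR$. By (2), the sample sizes in [1, Theorems 3.5 and 3.6] meet our conditions up to a constant. The same measurements therefore give the factor $\sqrt{1+\tau^2}$ in (1), or $1+\tau$ with an output in the generator's range. Unlike [1, Theorem 3.8], our uniform statements use a complexity bound for $G(\cdot,c_*)$. No such bound is needed for a fixed target.

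### 3.4 Optimality

A *procedure* knows $G$, $c_r$ and $c_s$, but not $c_*$. It reads $m$ noiseless Fourier coefficients and returns any vector, and it may be randomized. It is *nonadaptive* if its choice of frequencies does not depend on the observations.

**Theorem 3.7 (Lower bounds).** Let $\lambda_r,\lambda_*\ge1$, $0<\varepsilon\le2^{-9}$ and $H_0=k\log(LR/\xi)$. Assume $LR/\xi\ge C/\varepsilon$ and $H_0\ge C\log(\lambda_r\lambda_*/\varepsilon)$. For each statement below, there are a dimension $n$, an $L$-Lipschitz conditional generator, prompts $c_r,c_s$, and finitely many signal prompts $c_*$ with
$$\Lambda(c_r,c_r,c_s)\le16\lambda_r,\qquad\Lambda(c_*,c_r,c_s)\le16\lambda_*,$$
for which the statement holds. Call a procedure *successful* if, for every target in these signal classes, it achieves $\|\widehat{\mathbf f}-\mathbf f^*\|^2\le(1+\varepsilon)(D+\xi)^2$ with probability at least $1/2$.

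**(a)** Every successful nonadaptive procedure has $m\gtrsim\min\{\lambda_r,\lambda_*\}H_0/\varepsilon$.

**(b)** Every successful procedure has
$$m\gtrsim H_0\left[\frac1\varepsilon+\frac1{\log(2\lambda_r)}\min\left\{\frac{\lambda_r}\varepsilon,\frac{\lambda_*}\varepsilon,\sqrt{\frac{\lambda_r\lambda_*}\varepsilon}\right\}\right].$$

At constant confidence, part (a) matches Corollary 3.5(b) up to a constant, and part (b) matches it up to the displayed logarithm. For example, let $\lambda_r=\lambda_*=\lambda$ and $\varepsilon=\lambda^{-2}$. Nonadaptive sampling then needs order $\lambda^3H_0$ measurements. Two rounds need order $\lambda^2H_0$, and further rounds cannot improve this order.

## 4 Conclusion

The amplification by $\sqrt{\Lambda_*}$ can be avoided by changing the decoder. For nonadaptive sampling, the worst-case price of prompt mismatch is the smaller of the two compatibility factors. A second round removes both factors from the leading term as $\varepsilon\to0$.

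Three questions remain. The logarithmic gap for adaptive procedures is open. Our lower bounds concern Lipschitz generators, and we do not prove them for a prescribed ReLU architecture. Finally, the algorithms search over exponentially many directions, so the results bound measurements and not running time.

## A Proofs

We use two standard facts.

**VC inequality.** Consider $B$ independent, identically distributed points and a class of events of VC dimension $v$. With probability at least $1-e^{-t}$, every empirical frequency is within $C\sqrt{(v+t)/B}$ of the corresponding probability. This is [22, Theorem 8.3.23] combined with the bounded differences inequality.

**Chernoff bounds.** Let $X_j\in[0,K]$ be adapted, with conditional means $x_j$. Each of
$$\sum_jX_j\le2\sum_jx_j+Kt,\qquad\sum_jx_j\le2\sum_jX_j+2Kt\tag{5}$$
fails with probability at most $e^{-t}$. These follow from the exponential supermartingales given by $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$.

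Write $\|\mathbf w\|_{\mathcal N}=\max_{\mathbf h\in\mathcal N}|\langle\mathbf w,\mathbf h\rangle|$, and let $\mathbf f^\circ\in\mathbb F$ be a point nearest to $\mathbf f^*$.

### A.1 The one-round guarantee

*Proof of Lemma 3.1.* The normalized secants lie in at most $e^{2E}$ subspaces of dimension at most $2E$. Let $U$ be the set of normalized secants in one such subspace, assumed nonempty. It is symmetric, so its closed convex hull is the unit ball of a norm on its span.

Take a maximal $1/2$-separated subset $U'\subseteq U$ in this norm. Comparing volumes gives $|U'|\le5^{2E}$. Maximality gives
$$\sup_U|\langle\mathbf w,\cdot\rangle|\le\max_{U'}|\langle\mathbf w,\cdot\rangle|+\tfrac12\sup_U|\langle\mathbf w,\cdot\rangle|.$$
Let $\mathcal N$ be the union of the sets $U'$. ∎

**Lemma A.1 (Uniform accuracy of the medians).** Draw $s\ge B$ frequencies independently from a positive distribution $\rho$, and put $\nu_\rho^2=s^{-1}\sum_j|u_j|^2/\rho(I_j)$. With probability at least $1-\delta/3$, for all $\mathbf f^*\in\mathbb T$, $\mathbf f\in\mathbb F$, $\mathbf h\in\mathcal N$ and all noise vectors,
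$$|\operatorname{Med}(\mathbf f,\mathbf h)-\langle\mathbf f^*-\mathbf f,\mathbf h\rangle|\le6\,\sigma_\rho(\mathbf f^*-\mathbf f,\mathbf h)\sqrt{B/s}+16\nu_\rho.$$

*Proof.* The block size $s_0$ is at least $s/(2B)$. For a block $S$, let
$$Z_S(\mathbf r,\mathbf h)=\frac1{s_0}\sum_{j\in S}\frac{\operatorname{Re}(\mathbf r[I_j]\overline{\mathbf h[I_j]})}{\rho(I_j)}-\langle\mathbf r,\mathbf h\rangle.$$
This is linear in $\mathbf r$, has mean zero, and has variance at most $\sigma_\rho(\mathbf r,\mathbf h)^2/s_0$. Consider three conditions on $S$:
$$|Z_S(\mathbf r,\mathbf h)|\le\frac{4\sigma_\rho(\mathbf r,\mathbf h)}{\sqrt{s_0}},\qquad \frac1{s_0}\sum_{j\in S}\frac{|\mathbf h[I_j]|^2}{\rho(I_j)}\le16,\qquad \frac1{s_0}\sum_{j\in S}\frac{|u_j|^2}{\rho(I_j)}\le16\nu_\rho^2.$$
For fixed $\mathbf r$ and $\mathbf h$, each of the first two fails with probability at most $1/16$, by Chebyshev's and Markov's inequalities.

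Cover $\mathbb T-\mathbb F$ by at most $e^{2E}$ subspaces $V$ of dimension at most $2E$. Fix $\mathbf h$ and $V$. The events $\{|Z_S(\mathbf r,\mathbf h)|>t\}$, for $\mathbf r\in V$ and $t\ge0$, are preimages of unions of two halfspaces in the dual of $V$. They therefore have VC dimension $O(E)$.

Apply the VC inequality to the first condition and Hoeffding's inequality to the second, with a union bound over the at most $e^{8E}$ pairs $(\mathbf h,V)$. Since $B\ge C_0H$, the following holds with probability at least $1-\delta/3$: for all $\mathbf r\in\mathbb T-\mathbb F$ and $\mathbf h\in\mathcal N$, each of the first two conditions fails on at most $B/8$ blocks. The third always fails on at most $B/8$ blocks, because its left sides sum to at most $2B\nu_\rho^2$.

Thus more than half of the blocks satisfy all three conditions. On these blocks, Cauchy–Schwarz bounds the noise contribution by $16\nu_\rho$. Each such block obeys the stated bound, and hence so does the median. ∎

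We next analyze the steps of the decoder on this event.

**Lemma A.2 (Initial estimate).** Suppose the event of Lemma A.1 holds with $\rho=\mu$ and $s\ge576\,\Gamma B$. Then $\mathbf r=\mathbf f^*-\mathbf f_0$ satisfies $\|\mathbf r\|\le11D+128\nu_\mu$.

*Proof.* At each $\mathbf f\in\mathbb F$, the objective of Step 1 differs from $\|\mathbf f^*-\mathbf f\|_{\mathcal N}$ by at most $\|\mathbf f^*-\mathbf f\|/4+16\nu_\mu$. Comparing $\mathbf f_0$ with $\mathbf f^\circ$ yields
$$\|\mathbf r\|_{\mathcal N}\le\tfrac54D+\tfrac14\|\mathbf r\|+32\nu_\mu.$$
Lemma 3.1 with $\mathbf w=\mathbf g=\mathbf f_0-\mathbf f^\circ$ gives
$$\|\mathbf r\|\le D+2\|\mathbf f_0-\mathbf f^\circ\|_{\mathcal N}\le3D+2\|\mathbf r\|_{\mathcal N}.$$
Substitute the first inequality and rearrange. ∎

**Lemma A.3 (Final estimate).** Let $\Delta=4\max_{\mathbf h\in\mathcal N}|\operatorname{Med}(\mathbf f_0,\mathbf h)-\langle\mathbf r,\mathbf h\rangle|$, using the medians of Step 2. Then
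$$\|\widehat{\mathbf f}-\mathbf f^*\|^2\le D^2+4\Delta^2,\qquad\|\overline{\mathbf f}-\mathbf f^*\|\le D+2\Delta.$$

*Proof.* The candidate $\mathbf f^*$ has objective value $\Delta/4$ in Step 2, so $\|\mathbf x-\mathbf f^*\|_{\mathcal N}\le\Delta/2$. By Lemma 3.1, $|\langle\mathbf x-\mathbf f^*,\mathbf g\rangle|\le\Delta\|\mathbf g\|$ for all $\mathbf g\in\mathbb F-\mathbb F$. With $Q(\mathbf f)=\|\mathbf f-\mathbf x\|^2$, every $\mathbf f\in\mathbb R^n$ satisfies
$$\|\mathbf f-\mathbf f^*\|^2-D^2=Q(\mathbf f)-Q(\mathbf f^\circ)+2\langle\mathbf f-\mathbf f^\circ,\mathbf x-\mathbf f^*\rangle.\tag{6}$$
For $\mathbf f=\overline{\mathbf f}$, the right side is at most $2\Delta(\|\overline{\mathbf f}-\mathbf f^*\|+D)$. This proves the second claim.

The objective of Step 3 equals $\frac12Q(\mathbf f_1)+\frac12Q(\mathbf f_2)-\frac18\|\mathbf f_1-\mathbf f_2\|^2$. Put $d_a=\|\mathbf f_a-\mathbf f^\circ\|$. Compare the minimizing pair with $(\mathbf f_1,\mathbf f^\circ)$ and with $(\mathbf f^\circ,\mathbf f_2)$, and add the two inequalities:
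$$Q(\widehat{\mathbf f})=\tfrac12Q(\mathbf f_1)+\tfrac12Q(\mathbf f_2)-\tfrac14\|\mathbf f_1-\mathbf f_2\|^2\le Q(\mathbf f^\circ)-\tfrac18(d_1^2+d_2^2).$$
For $\mathbf f=\widehat{\mathbf f}$, the right side of (6) is then at most $\sum_{a=1}^2(\Delta d_a-d_a^2/8)\le4\Delta^2$. ∎

*Proof of Theorem 3.2.* Apply Lemma A.1 with $s=m$ and $\rho=\mu$. Its event is uniform in the target, the noise and $\mathbf f$, so it covers $\mathbf f=\mathbf f_0$. By Lemma A.2,
$$\Delta^2\lesssim\frac{\Gamma B}m(D^2+\nu^2)+\nu^2.$$
For large $C$, the sampling condition gives $4\Delta^2\le\varepsilon D^2+O(\nu^2)$. Lemma A.3 yields (3). ∎

### A.2 The two-round guarantee

The main step shows that the learned distribution reduces the variance in every test direction at once.

**Lemma A.4 (Variance under the learned design).** Condition on the first group in Algorithm 2 and its noise, so that $\mathbf r=\mathbf f^*-\mathbf f_0$ is fixed. If $s\ge B$, then with probability at least $1-\delta/3$,
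$$\max_{\mathbf h\in\mathcal N}\sigma_\rho(\mathbf r,\mathbf h)^2\lesssim\Big(1+\frac{\Lambda_r\Lambda_*B}s\Big)\|\mathbf r\|^2+\Lambda_r\nu^2.$$

*Proof.* Assume $\mathbf r\ne0$. Put
$$a_i=\frac{|\mathbf r[i]|}{\sqrt{\mu(i)}},\qquad e_j=\frac{|u_j|}{\sqrt{\mu(I_j)}},\qquad W=\Lambda_*\|\mathbf r\|^2.$$
Then $a_i^2\le W$, $\sum_i\mu(i)a_i^2=\|\mathbf r\|^2$ and $|\widetilde a_j-a_{I_j}|\le e_j$. Within each group, $s^{-1}\sum_je_j^2\le8\nu^2$. We split each $a_i$ at the threshold $\theta$.

*The part above the threshold.* For $t\ge0$, define
$$\psi(t)=\sum_i\mu(i)(a_i-t)_+^2,\qquad\widehat\psi(t)=\frac1s\sum_j(a_{I_j}-t)_+^2,$$
where $j$ runs over the second group. Both functions are continuous and nonincreasing, and vanish for large $t$.

Let $w=4WB/s$. For each integer $l\ge0$ with $2^lw\le\psi(0)$, choose $t_l$ with $\psi(t_l)=2^lw$. By (5), $\widehat\psi(t_l)\ge\psi(t_l)/4$ except with probability $e^{-2^lB}$. These probabilities sum to at most $2e^{-B}$.

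Suppose all these inequalities hold. If $2^lw<\psi(t)\le2^{l+1}w$, then $t\le t_l$, so $\widehat\psi(t)\ge\psi(t)/8$. Hence $\psi\le8\widehat\psi+w$ everywhere.

Fewer than $B$ indices have $\widetilde a_j>\theta$, and each contributes at most $W/s$ to $\widehat\psi(\theta)$. All other indices satisfy $(a_{I_j}-\theta)_+\le e_j$. Therefore
$$\psi(\theta)\lesssim WB/s+\nu^2.\tag{7}$$
At least $B$ indices have $\widetilde a_j\ge\theta$, and one of them has $e_j^2\le8s\nu^2/B$. Thus
$$\theta^2B/s\lesssim WB/s+\nu^2.\tag{8}$$

*The part below the threshold.* Condition also on the second group and its noise. Now $j$ runs over the third group. The definition of $\rho_j$ gives
$$\chi_j(\mathbf h)\le2\Lambda_r,\qquad\sum_{\mathbf h}\pi_j(\mathbf h)\chi_j(\mathbf h)\le2.$$
In particular, $0\le\ell_j\le1$. Since $\pi_{s+1}(\mathbf h)\le1$,
$$\prod_j(1+\ell_j(\mathbf h))\le|\mathcal N|\prod_j\Big(1+\sum_{\mathbf h'}\pi_j(\mathbf h')\ell_j(\mathbf h')\Big).$$
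Take logarithms, use $z/2\le\log(1+z)\le z$ on $[0,1]$, and multiply by $4\Lambda_r\theta^2$. This gives
$$\sum_j\min\{\widetilde a_j,\theta\}^2\chi_j(\mathbf h)\le4\Lambda_r\theta^2\log|\mathcal N|+4\sum_j\widetilde a_j^2,\tag{9}$$
which also holds when $\theta=0$. By (5), except with probability $e^{-B}$,
$$\frac1s\sum_j\widetilde a_j^2\lesssim\|\mathbf r\|^2+WB/s+\nu^2.\tag{10}$$

Let $X_j=\min\{a_{I_j},\theta\}^2\chi_j(\mathbf h)$. Then $0\le X_j\le2\Lambda_r\theta^2$ and
$$X_j\le2\min\{\widetilde a_j,\theta\}^2\chi_j(\mathbf h)+4\Lambda_re_j^2.$$
The distribution $\rho_j$ depends only on earlier observations, and the noise is non-anticipating. The conditional mean of $X_j$ is therefore
$$x_j=\sum_i\mu(i)\min\{a_i,\theta\}^2\frac{|\mathbf h[i]|^2}{\rho_j(i)}.$$
Apply the second inequality in (5) with $t=B$ for each $\mathbf h\in\mathcal N$. Using (8), (9), (10) and $\log|\mathcal N|\le B$, we obtain
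$$\frac1s\sum_jx_j\lesssim\|\mathbf r\|^2+\Lambda_rWB/s+\Lambda_r\nu^2.\tag{11}$$

*Combining the parts.* Convexity gives $1/\rho(i)\le s^{-1}\sum_j1/\rho_j(i)$. Also $|\mathbf h[i]|^2/\rho(i)\le2\Lambda_r$ and $a_i^2\le2\min\{a_i,\theta\}^2+2(a_i-\theta)_+^2$. Hence
$$\sigma_\rho(\mathbf r,\mathbf h)^2\le\frac2s\sum_jx_j+4\Lambda_r\psi(\theta).$$
Now use (7) and (11). The total failure probability is at most $(|\mathcal N|+3)e^{-B}\le\delta/3$. ∎

*Proof of Theorem 3.4.* By (2) and (4), $m\ge C\Gamma H$. Lemmas A.1 and A.2, applied to the first group, give $\|\mathbf r\|\lesssim D+\nu$.

Conditionally on the first round, apply Lemma A.1 to the second round. Since $\rho\ge\mu/2$, its noise level is $O(\nu)$. So
$$\Delta^2\lesssim\frac Hm\max_{\mathbf h\in\mathcal N}\sigma_\rho(\mathbf r,\mathbf h)^2+\nu^2.$$
These two events and that of Lemma A.4 hold together with probability at least $1-\delta$.

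If the minimum in (4) equals $\Gamma/\varepsilon$, use $\sigma_\rho(\mathbf r,\mathbf h)^2\le2\Gamma\|\mathbf r\|^2$.

Otherwise $\sqrt{\Lambda_r\Lambda_*/\varepsilon}\le\Gamma/\varepsilon\le\Lambda_*/\varepsilon$. This implies $\Lambda_*/\varepsilon\ge\Lambda_r$, so (4) gives $m\ge C\Lambda_rH$. Lemma A.4 then yields
$$\Delta^2\lesssim\Big(\frac Hm+\frac{\Lambda_r\Lambda_*H^2}{m^2}\Big)\|\mathbf r\|^2+\nu^2.$$

In both cases, (4) with large $C$ gives $4\Delta^2\le\varepsilon D^2+O(\nu^2)$. Apply Lemma A.3. ∎

### A.3 ReLU and Lipschitz specializations

*Proof of Corollary 3.5.* For (a), the range of such a network lies in $N$ subspaces of dimension at most $k$, where $\log N\le k(d-1)\log(2e\overline k/k)$ [3, Lemma S2.2]. This upper bound is at least $k$, so Definition 2.1 applies.

For (b), let $\mathbb F$ be the image of a $(\xi/L)$-net of the latent ball with at most $(1+2LR/\xi)^k$ points, and let $\mathbb T=\{\mathbf f^*\}$. Each point lies on a line, so both classes have complexity at most $E$. Passing to subsets cannot increase $\Gamma$, $\Lambda_r$ or $\Lambda_*$, and it increases $D$ by at most $\xi$. If $\mathbb F$ is a single point, return that point.

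For (c), let $\mathbb T\subseteq\mathbb F_{c_*}$ be a $\xi\sqrt{\underline\mu}$-net constructed in the same way. Write $\mathbf f^*=\mathbf f'+\mathbf g$ with $\mathbf f'\in\mathbb T$ and $\|\mathbf g\|\le\xi\sqrt{\underline\mu}$. The data are observations of $\mathbf f'$ with noise level at most $\nu+\xi$, and $\operatorname{dist}(\mathbf f',\mathbb F)\le D+2\xi$. Apply Theorem 3.2 to $\mathbf f'$ and use the triangle inequality. ∎

### A.4 Lower bounds

*Proof of Theorem 3.7.* We hide one of many patterns in the target and show that a successful procedure must identify it.

Rescale the signals, $L$ and $\xi$ so that $\xi=\varepsilon$. We may assume $m\le\lambda_rH_0/\varepsilon$, since otherwise both bounds hold. For a large absolute constant $C_1$, put
$$\gamma=512\varepsilon\le1,\qquad\eta=16\sqrt\varepsilon,\qquad N=\lfloor e^{H_0/4}\rfloor,\qquad p'=\lceil C_1\lambda_r\lambda_*H_0/\varepsilon^2\rceil.$$
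Each construction below specifies an integer $1\le q\le\lambda_r$ and a number $1\le M\le\sqrt{\lambda_*}$ such that $\beta=\sqrt{\gamma q}/M\le1$. Let $p=qp'$ and $n=4p+1$.

**Coordinates.** Identify a real function $\varphi$ on the cells $\{1,\dots,2p\}$ with the real signal whose Fourier coefficients are $\varphi(x)/\sqrt{4p}$ at frequencies $\pm x$, and zero at frequency $0$. Then $\|\varphi\|^2=(2p)^{-1}\sum_x\varphi(x)^2$. For uniform $\mu$, each weighted squared coefficient is at most $2\max_x\varphi(x)^2$.

A measurement reveals at most one cell, so we may assume that $m$ distinct cells are read. We may also project the output onto this space of signals, which does not increase its error. Call the first $p$ cells *active* and arrange them in $q$ rows and $p'$ columns. The other cells are *passive*.

**The generator.** We will choose at most $qN$ patterns $s_j$ with values in $\{0,\pm1\}$. Each is supported on exactly $p'$ active cells, and
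$$\Big|\sum_xs_j(x)s_l(x)\Big|\le p'/2\qquad(j\ne l).\tag{12}$$
For any given supports, independent random signs satisfy (12) with positive probability, by Hoeffding's inequality and a union bound. The signals $\mathbf g_j=\beta Ms_j$ have norm $\eta$ and pairwise distances at least $\eta$.

The latent ball contains at least $(LR/(2\eta))^k\ge e^{H_0/2}\ge qN$ points $\mathbf z_j$ at pairwise distances at least $2\eta/L$. Define
$$G(\mathbf z,c_r)=\sum_j\big(1-L\|\mathbf z-\mathbf z_j\|/\eta\big)_+\,\mathbf g_j.$$
The summands are $L$-Lipschitz and are nonzero on disjoint open balls, so the sum is $L$-Lipschitz. Its range contains every $\mathbf g_j$ and lies in $\bigcup_j[0,1]\mathbf g_j$.

Set $G(\mathbf z,c_s)=Lz_1\mathbf e_1$, where $\mathbf e_1$ is the unit impulse. Its spectrum is flat, so $\mu_{c_s}$ is uniform.

For $j\ne l$, a secant $t\mathbf g_j-t'\mathbf g_l$ has squared entries at most $2(t^2+t'^2)\beta^2M^2$. By (12), its squared norm is at least $(t^2+t'^2)\beta^2M^2/(4q)$. Multiples of one pattern are covered by taking $t'=0$. Thus $\Lambda(c_r,c_r,c_s)\le16q\le16\lambda_r$.

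**The targets.** Choose a pattern index $J$ uniformly. Given $J$, the target will have independent entries bounded by $M$, with mean $\mathbf g_J$ and $\mathbb E\|\mathbf f^*\|^2\le1$. Its passive entries are uniform signs.

There will be finitely many possible targets. Give each its own prompt $c_*$, with $G(\cdot,c_*)$ constant. For $\mathbf f\in\mathbb F_{c_r}$, the entries of $\mathbf f^*-\mathbf f$ are bounded by $2M$, and the passive cells give $\|\mathbf f^*-\mathbf f\|^2\ge1/2$. Hence $\Lambda(c_*,c_r,c_s)\le16M^2\le16\lambda_*$.

**Success identifies $J$.** Put $\mathbf w=\mathbf f^*-\mathbf g_J$ and $\varphi=\widehat{\mathbf f}-\mathbf g_J$. We have $D\le\|\mathbf w\|$, and $\|\mathbf w\|^2\le10$ with probability at least $0.9$.

Condition on $J$, the procedure's randomness and its observations. The unread entries of $\mathbf w$ remain independent, centered and bounded by $2M$. Apply Chebyshev's inequality to them and Cauchy–Schwarz to the entries that were read. With probability at least $0.99$,
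$$|\langle\varphi,\mathbf w\rangle|\le\frac{2M(\sqrt m+10)}{\sqrt{2p}}\|\varphi\|\le\frac\eta8\|\varphi\|,$$
where the last step uses the choice of $p'$. When these two events and the accuracy guarantee hold,
$$\|\varphi\|\big(\|\varphi\|-\eta/4\big)\le(1+\varepsilon)(\|\mathbf w\|+\varepsilon)^2-\|\mathbf w\|^2\le25\varepsilon<\eta^2/8.$$
It follows that $\|\varphi\|<\eta/2$. The index $\widehat J$ of the $\mathbf g_j$ nearest to $\widehat{\mathbf f}$ therefore satisfies
$$\mathbb P(\widehat J=J)\ge0.39.\tag{13}$$

**First construction.** Let $q\le\min\{\lambda_r,\lambda_*\}$ and $M^2=q$, so that $\beta^2=\gamma$. Take $N$ patterns supported on each row. On the row of $J$, let the entries of $\mathbf f^*$ be $\pm M$ with means $\beta Ms_J(x)$. Set the other active entries to zero. Then $\|\mathbf f^*\|=1$.

Condition on the row of $J$, the passive entries and the procedure's randomness. An observation in that row has Kullback–Leibler divergence at most $\beta^2$ from a uniform sign. Other observations carry no further information about $J$.

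Averaged over rows, a nonadaptive procedure reads at most $m/q$ cells in the row of $J$. Fano's inequality gives
$$\mathbb P(\widehat J=J)\le\frac{\gamma m/q+\log2}{\log N}.$$
With $q=\lfloor\min\{\lambda_r,\lambda_*\}\rfloor$, this and (13) prove (a). For $q=1$, the chain rule gives the same inequality for adaptive procedures. Hence $m\gtrsim H_0/\varepsilon$, the first term in (b).

**Second construction.** Let
$$q=\lfloor\min\{\lambda_r,\lambda_*/\gamma\}\rfloor,\qquad M^2=\min\{\lambda_*,q/\gamma\},\qquad t=\Big\lfloor\frac{\log N}{2\log(eq)}\Big\rfloor.$$
Then $\gamma q\le M^2\le q/\gamma$. The assumption on $H_0$ gives $t\ge4$ and $t\gtrsim H_0/\log(2\lambda_r)$.

Choose $N$ supports independently, each taking one uniformly random cell from every column, independently across columns. Any $t$ distinct active cells lie in a given support with probability at most $q^{-t}$. Since $Nq^{-t}\ge\sqrt N$, Chernoff's bound shows that they lie in more than $2Nq^{-t}$ supports with probability at most $e^{-\sqrt N/3}$. There are at most $p^t=e^{O(H_0^2)}$ choices of cells. We can therefore fix the supports so that

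$$\text{any } t \text{ distinct active cells lie together in at most } 2Nq^{-t} \text{ supports.}\tag{14}$$

Independently on each active cell, let $\mathbf f^*$ equal $Ms_J(x)$ with probability $\beta$, and zero otherwise. The expected active energy is $\beta M^2/(2q)=\frac12M\sqrt{\gamma/q}\le\frac12$, as required.

Suppose that $4e\beta m\le qt$. Fix the procedure's randomness and the passive entries. Call a nonzero observation of an active cell a *hit*. A run is determined by the times and signs of its hits.

There are at most $\binom mt2^t$ runs up to the $t$th hit. By (14), each has probability at most $2q^{-t}\beta^t$. So the probability of at least $t$ hits is at most
$$2\Big(\frac{2e\beta m}{qt}\Big)^t\le\frac18.$$

There are at most $\binom mi2^i$ complete runs with exactly $i<t$ hits. Each determines $\widehat J$, and the probability that it occurs with $J=\widehat J$ is at most $\beta^i/N$. Together these runs contribute at most
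$$\frac1N\sum_{i<t}\frac{(2\beta m)^i}{i!}\le\frac{(eq)^t}N\le N^{-1/2}\le\frac18.$$

Thus $\mathbb P(\widehat J=J)\le1/4$, contradicting (13). We conclude that $m>qt/(4e\beta)$. Finally,
$$\frac q\beta=\min\Big\{\sqrt{\frac{q\lambda_*}\gamma},\frac q\gamma\Big\}\ge\frac12\min\Big\{\frac{\lambda_r}\gamma,\frac{\lambda_*}\gamma,\sqrt{\frac{\lambda_r\lambda_*}\gamma}\Big\},$$
which gives the second term in (b). Choosing whichever construction yields the larger term completes the proof. ∎
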